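# ROBUST FAILURE OF ALTERNATING LEAST SQUARES: A GENERAL MECHANISM AND ITS APPLICATIONS TO CP APPROXIMATIONS OF RANK AT LEAST FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common explanation for the convergence of alternating methods is that pathological behavior requires exceptional data. This paper shows that the explanation fails for the unregularized alternating least squares method for real CP approximation. For every order $d\ge 3$, every rank $r\ge 4$, and all dimensions at least $r$, there are an open set of tensors and an open set of starting points for which every step is uniquely defined, yet the approximating tensors converge to a point that is not stationary. The open set contains tensors of rank exactly $r$. For $r\ge5$ it can be chosen so that normalized factor vectors travel around a circle forever. For $r\ge 9$ it can instead be chosen so that, for each fixed tensor, the limiting error fills an interval as the starting point varies. In all these examples some rank-1 terms are unbounded. The three phenomena have one cause: a slowly diverging pair of terms can drive another group of terms against its own gradient.

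**Key words.** alternating least squares, CP decomposition, generic convergence, nonstationary limit, diverging components, commutative algebras

**AMS subject classifications.** 15A69, 65K10, 90C26

## 1. Introduction

The CP approximation of a tensor $T\in\mathbb R^{I_1\times\cdots\times I_d}$ seeks factor matrices $U^{(j)}=[\mathbf u^{(j)}_1,\dots,\mathbf u^{(j)}_r]$ for which

$$[\![U^{(1)},\dots,U^{(d)}]\!]:=\sum_{i=1}^r\mathbf u_i^{(1)}\circ\cdots\circ\mathbf u_i^{(d)}$$

is close to $T$ in the Frobenius norm. One sweep of the alternating least squares (ALS) method consists of the updates

$$U^{(j)}_{k+1}\in\arg\min_U\big\|T-[\![U^{(1)}_{k+1},\dots,U^{(j-1)}_{k+1},U,U_k^{(j+1)},\dots,U_k^{(d)}]\!]\big\|,\qquad j=1,\dots,d. \tag{1.1}$$

Let $X_k$ denote the approximating tensor after $k$ sweeps. Implementations usually store the columns as unit vectors with separate weights. One wants to know whether these unit vectors converge, and whether the limit of $X_k$ solves the problem at least locally.

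For $r=1$, Wang and Chu [17] proved convergence for almost all tensors, and Uschmajew [16] removed the genericity assumption. Guan, Jiang, Dong and Chu [6] developed the former approach into a general framework for alternating methods. Its key hypothesis is that the accumulation points are finite in number, which they propose to verify by taking the data to be generic. For CP approximation of higher rank, the available theorems are local [8, 15], or assume boundedness and nondegeneracy along the iteration [5, 18]. It is natural to ask whether generic data and a generic starting point can replace these assumptions.

The factors themselves may be unbounded, because a best approximation need not exist [4, 9]. The question should therefore be posed on the closure $\mathcal V_r$ of the set of tensors of rank at most $r$. Call $X\in\mathcal V_r$ *stationary* if $\langle X-T,Z\rangle\ge0$ for every $Z$ in the tangent cone of $\mathcal V_r$ at $X$. Every local minimizer is stationary, including those on the boundary. Our main result is that even this conclusion fails on open sets.

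THEOREM 1.1. *Let $d\ge3$, $r\ge4$, and $I_1,\dots,I_d\ge r$. There exist a tensor $T_*$ that is a sum of $r$ rank-1 terms with factor matrices of full column rank, an open neighborhood $\mathcal T$ of $T_*$ in $\mathbb R^{I_1\times\cdots\times I_d}$, and a nonempty open set $\mathcal O$ of starting factors with the following properties.*

1. *For every $T\in\mathcal T$ and every start in $\mathcal O$, all subproblems in (1.1) have unique solutions, and $X_k$ converges to a tensor $X_\infty$ that is not stationary. Some rank-1 terms are unbounded.*
2. *If $r\ge5$, the choice can be made so that, in addition to 1, three normalized columns of $U_k^{(d)}$ each accumulate at every point of a great circle.*
3. *If $r\ge9$, the choice can be made so that, in addition to 1, the limiting error $\|T-X_\infty\|$ is, for each $T\in\mathcal T$, a continuous function on $\mathcal O$ whose range contains an open interval.*

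These approximation problems are well posed. The tensors with full-rank factor matrices form one orbit of $G=\prod_j\mathrm{GL}(I_j)$, which is open in its closure $\mathcal V_r$. Hence every $T$ near $T_*$ has a best rank-$r$ approximation. Nevertheless, ALS started from Gaussian factors fails with positive probability, and a small perturbation of the data does not help. Part 2 also shows that genericity cannot supply the finiteness hypothesis of [6] for the CP problem.

The closest earlier examples are of a different kind. Powell [14] constructed special functions on which coordinate minimization approaches a nonstationary cycle. Paatero [12] gave numerical examples in which CP iterations degenerate although an exact decomposition exists, and Mohlenkamp [11] analyzed the slow dynamics of such "swamps". Levin, Kileel and Boumal [10] studied nonstationary limits of first order methods on sets of matrices of bounded rank. To our knowledge, nonstationary limits of (1.1) on open sets of both data and starting points have not been established before.

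The proof borrows three ideas. These are the correspondence between tensors of minimal border rank and degenerations of algebras [2], the linearization of an alternating method as a Gauss–Seidel iteration [1, 6], and the construction of attracting cusps along characteristic directions of a parabolic fixed point [7]. The new ingredient is a coupling by which one degenerating group of terms controls another.

This paper is organized as follows. Section 2 introduces coordinates in which ALS stays analytic while the factors diverge, and describes its slow motion. Section 3 shows that the required coupling can be realized. Section 4 applies the theory to three algebras and proves Theorem 1.1.

## 2. Basic theory

For matrices $A=(A_1,\dots,A_d)$, write $A\cdot M=M\times_1A_1\cdots\times_dA_d$. We first record what genericity does provide.

LEMMA 2.1. *Every accumulation point $X$ of $\{X_k\}$ is a critical point of $\|X-T\|^2$ on its own orbit $G\cdot X$. If $d=3$ and $r\le3$, then for almost all $T$ the sequence $\{X_k\}$ converges from every start.*

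Proof. Each update projects $T$ orthogonally onto a subspace containing the previous tensor. The squared step equals the decrease of the squared error, so the steps tend to zero. After an update of mode $j$, the new tensor $X'$ satisfies $\langle T-X',X'\times_jZ\rangle=0$ for every square matrix $Z$. Passing to the limit proves the first assertion.

For $d=3$ and $r\le3$, the complex tensors of border rank at most $r$ form finitely many orbits [3], and the real points of each form finitely many real orbits. Sard's theorem, applied to the normal bundles of these semialgebraic manifolds, shows that almost every $T$ has finitely many critical points on them. A bounded sequence with vanishing steps and finitely many accumulation points converges. □

Criticality on an orbit says nothing about directions that leave the orbit. We now construct coordinates for such directions.

### 2.1. Algebras as coordinates

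Let $V\ne0$ and $W$ be Euclidean spaces, and set

$$\mathcal D=\mathbb R1\oplus\mathbb Rt,\qquad \mathcal B=\mathbb R1\oplus V\oplus W,\qquad \mathcal A=\mathcal D\times\mathcal B\times\mathbb R^m,$$

where $m$ is chosen so that $\dim\mathcal A=r$. The summands are mutually orthogonal, and $t$ and the two units have length one. Assign degree $1$ to $t$ and $V$, degree $2$ to $W$, and degree $0$ to the rest. The operator $\deg$ multiplies a homogeneous element by its degree.

Give $\mathcal D$ the product $t^2=s$, give $\mathbb R^m$ the entrywise product, and give $\mathcal B$ any commutative product with unit $1$. Let $\theta$ be the component $V\times V\to W$ of the last product. Let $\nu$ collect its other components on $(V\oplus W)\times(V\oplus W)$, all of which lower the degree. The parameter $p=(s,\nu,\theta)$ then determines an algebra $\mathcal A_p$, which is associative if $\nu=0$.

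Regard the iterated product

$$M_p(z_1,\dots,z_{d-1})=(\cdots(z_1z_2)\cdots)z_{d-1}$$

as an $r\times\cdots\times r$ tensor of order $d$. For $A_j\in\mathbb R^{I_j\times r}$, define

$$X(A,p)=A\cdot M_p,\qquad f(A,p)=\tfrac12\|X(A,p)-T\|^2.$$

Because $\mathcal A_p$ has a unit, every unfolding of $M_p$ has rank $r$. Thus $f$ is strictly convex in each $A_j$ when the other matrices have full column rank. Let $\Phi(A,p)$ denote one sweep of exact minimization over $A_1,\dots,A_d$, with $p$ fixed.

Call $p$ *split* if $\mathcal A_p$ is isomorphic to $\mathbb R^r$. In that case

$$M_p=\sum_{i=1}^r\chi_i\circ\cdots\circ\chi_i\circ e_i,$$

where $\chi_i$ are the characters and $e_i$ the primitive idempotents. The columns $A_j\chi_i$, $j<d$, and $A_de_i$ are CP factors, related to $A$ by a linear bijection. Therefore $\Phi(\cdot,p)$ is exactly the sweep (1.1) for every split $p$.

Fix $p^0=(0,0,\theta^0)$ and matrices $A^0$ of full column rank, and put $X^0=X(A^0,p^0)$. We assume throughout:

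**(H)** *Either $W=0$ and $\dim V\le2$, or every derivation of $\mathcal B$ at $p^0$ is the sum of a multiple of $\deg$ and a linear map $V\to W$.*

When $W=0$, the derivations of $\mathcal B$ are all the linear maps $V\to V$. Let $\mathfrak d$ be the space of derivations of $\mathcal A_{p^0}$. Each $\delta\in\mathfrak d$ preserves the three blocks and satisfies $\delta t=\lambda t$ for a scalar $\lambda$. Denote its $V\to V$ component by $\delta_V$.

Transporting the product by $h=e^\delta$, that is, replacing it by $h(h^{-1}z\,h^{-1}z')$, changes the parameter to

$$e^\delta p=\big(e^{-2\lambda}s,\ e^{R(\delta)}\nu,\ \theta+O(|\delta||\nu|)\big) \tag{2.1}$$

for small $\delta$. Here $R(\delta)$ is the induced linear action on the degree-lowering components. If all eigenvalues of $\delta_V$ have real part $\omega$, then those of $R(\delta)$ have real parts among $-\omega,-2\omega,-3\omega,-4\omega$.

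The representation $X(A,p)$ is redundant. For

$$\xi=(a_1,\dots,a_{d-1},\delta)\in\mathfrak h:=\mathcal A^{d-1}\times\mathfrak d,$$

let $L_a$ denote multiplication by $a$ in $\mathcal A_p$, and define $g(\xi,p)=(g_1,\dots,g_d)$ by

$$g_j=\big(e^{L_{a_j}}e^{-\delta}\big)^\top\quad(j<d),\qquad g_d=e^{\delta}e^{-L_{a_1+\cdots+a_{d-1}}}.$$

Write $Ag=(A_1g_1,\dots,A_dg_d)$. For associative $p$, direct substitution gives

$$X(Ag(\xi,p),p)=X(A,e^\delta p). \tag{2.2}$$

If $p$ is split, the CP factors on the two sides differ only by positive column scalings, with which ALS commutes.

The derivatives of the individual modes in (2.2) at $p^0$ are the tensors

$$y_j(\xi)(z_1,\dots,z_{d-1})=z_1\cdots(a_jz_j-\delta z_j)\cdots z_{d-1}\quad(j<d),\qquad y_d=-\sum_{j<d}y_j. \tag{2.3}$$

Call a first order change $\varphi$ of the product, with $\varphi(1,\cdot)=0$, *trivial* if there is a linear map $\psi$ such that

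$$\varphi(z,z')=\psi(z)z'+z\psi(z')-\psi(zz'). \tag{2.4}$$

LEMMA 2.2. *The kernel of $D_AX(A^0,p^0)$ is the image of the injective map $J\xi=\frac{d}{d\tau}A^0g(\tau\xi,p^0)|_{\tau=0}$. If $\varphi$ is nontrivial, then $\partial_\varphi X(A^0,p^0)$ is not in the range of $D_AX(A^0,p^0)$. The same statements hold for $\mathcal D$ and $\mathcal B$ separately.*

Proof. Suppose $D_AX[\dot A]=\partial_\varphi X$. Project mode $j$ onto the orthogonal complement of the range of $A_j^0$. Since the unfoldings have full rank, this shows that the columns of $\dot A_j$ lie in that range. Hence there are linear maps $\psi_j$ with

$$\sum_{j<d}z_1\cdots\psi_j(z_j)\cdots z_{d-1}-\psi_d(z_1\cdots z_{d-1})=\partial_\varphi M(z_1,\dots,z_{d-1}).$$

Put $a_j=\psi_j(1)$. Subtract $L_{a_j}$ from $\psi_j$, and $L_{a_1+\cdots+a_{d-1}}$ from $\psi_d$. Setting all but one argument equal to $1$ shows that the resulting maps all equal one map $\psi$. Setting all but two equal to $1$ gives (2.4).

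If $\varphi=0$, then $\delta=-\psi$ is a derivation and $\dot A=J\xi$. The reverse inclusion follows from (2.2). Finally, $J\xi=0$ implies $L_{a_j}=\delta$, so $a_j=\delta1=0$ and $\delta=0$. □

### 2.2. The slow motion

Choose a complement $\mathcal N$ of $J\mathfrak h$. By the inverse function theorem, for $A\in A^0+\mathcal N$ and $(A,p,T)$ near $(A^0,p^0,X^0)$, we can write

$$\Phi(A,p)=A^+g(\xi,p),\qquad A^+\in A^0+\mathcal N,\qquad p^+:=e^\delta p, \tag{2.5}$$

where $A^+$ and $\xi$ are analytic functions. For split $p$, iteration of (2.5) reproduces ALS up to positive column scalings. The point of this formulation is that it remains analytic at parameters where no CP factors exist.

The motion is governed by the nonsymmetric bilinear form

$$b(\zeta,\xi)=\sum_{1\le j\le i\le d}\langle A^0\cdot y_i(\zeta),\,A^0\cdot y_j(\xi)\rangle \tag{2.6}$$

on $\mathfrak h$. Since $\sum_jy_j=0$, we have $b(\xi,\xi)=\frac12\sum_j\|A^0\cdot y_j(\xi)\|^2>0$ for $\xi\neq0$. Regarding $\lambda$ as a linear functional on $\mathfrak h$, there is therefore a unique *driving direction* $\hat\xi$ such that

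$$\lambda(\hat\xi)=\tfrac12,\qquad b(\zeta,\hat\xi)=0\quad\text{whenever }\lambda(\zeta)=0. \tag{2.7}$$

Denote its derivation component by $\hat\delta$.

LEMMA 2.3. *For $(\theta,T)$ near $(\theta^0,X^0)$, the function $f(\cdot,(0,0,\theta))$ has a critical point $A_*(\theta,T)\in A^0+\mathcal N$ depending analytically on $(\theta,T)$. Put*

$$\ell(\theta,T)=\partial_sf(A_*,(0,0,\theta)).$$

*There are analytic functions $c(\theta,T)\in\mathcal N$ and $\beta(\theta,T)>0$, and an analytic extension $\hat\xi(\theta,T)$ of the driving direction with $\lambda(\hat\xi)=\frac12$, such that $\eta=A-A_*-sc$ and $\alpha=\ell/\beta$ satisfy*

$$|\eta^+|\le\kappa|\eta|+O(|\nu|+s^2+|\eta|^2),\qquad \xi=\alpha s\hat\xi+O(|\eta|+|\nu|+s^2). \tag{2.8}$$

*Here $\kappa<1$ for a suitable norm on $\mathcal N$, and the estimates are locally uniform.*

Proof. At the base point, the Hessian $H$ of $f$ in $A$ is $(D_AX)^\top D_AX$. It is positive definite on $\mathcal N$ by Lemma 2.2. The implicit function theorem gives a critical point $A_*$ on $A^0+\mathcal N$.

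The parameter $(0,0,\theta)$ is fixed by (2.1). Thus (2.2) makes $f$ constant in the remaining directions, so $A_*$ is a full critical point and a fixed point of $\Phi$. Evaluate $H$ and $J$ at $A_*$ from now on. The same invariance gives $HJ=0$.

Let $B$ be the block lower triangular part of $H$, including its positive definite block diagonal $B_0$, and let $q=\partial_s\nabla_Af$. For $\nu=0$, the linearized sweep takes a displacement $z\in\mathcal N$ to $z^++J\xi$, where

$$B(z^++J\xi-z)=-(Hz+sq). \tag{2.9}$$

Write $z^+=Kz+sc'$. When $s=0$, the increment $\Delta=z^++J\xi-z$ satisfies

$$\langle z^+,Hz^+\rangle=\langle z,Hz\rangle-\langle\Delta,B_0\Delta\rangle,$$

and $\Delta\ne0$ if $z\ne0$. Hence $K$ is a strict contraction in the norm defined by $H$ at the base point, and remains one nearby. Set $c=(I-K)^{-1}c'$.

For $z=sc$, equation (2.9) gives $\xi=s\xi_*$, where $BJ\xi_*=-(Hc+q)$. Extend (2.6) by $b(\zeta,\xi)=\langle J\zeta,BJ\xi\rangle$, and extend $\hat\xi$ by (2.7). Then

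$$b(\zeta,\xi_*)=-\langle J\zeta,q\rangle.$$

Apply (2.2) to $f$ at $p=(s,0,\theta)$. Differentiating first along $\zeta$ and then in $s$ at zero gives $\langle J\zeta,q\rangle=-2\lambda(\zeta)\ell$. Consequently $\xi_*=(\ell/\beta)\hat\xi$, with $\beta=b(\hat\xi,\hat\xi)$.

Taylor's formula now gives (2.8). The change of $(s,\theta)$ in the definition of $\eta^+$ contributes only $O(|\xi|(|s|+|\nu|))$, by (2.1). □

The derivatives of $f$ in $\nu$ and $\theta$ do not occur in the leading term of $\xi$. If the driving direction contracts $\nu$ faster than $s$, they never take effect.

THEOREM 2.4. *Suppose that the eigenvalues of $\hat\delta_V$ have a common real part greater than $1$. Let $T_*$ be sufficiently near $X^0$, with $\ell(\theta^0,T_*)>0$. Then there is $\gamma\in(0,\frac12]$ such that, for sufficiently small $\rho>0$ and all $T$ near $T_*$, the open region*

$$\Omega_T=\{(A,p):\ s>0,\ \ |\eta|<s^{1+\gamma},\ \ |\nu|<s^{1+2\gamma},\ \ |\theta-\theta^0|+s<\rho\}$$

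*is invariant under (2.5). Every orbit in it satisfies the following.*

1. *$s_k\asymp1/k$ and $\theta_k\to\theta_\infty$, with $|\theta_\infty-\theta_k|\le s_k$ for all $k\ge0$.*
2. *$A_k\to A_*(\theta_\infty,T)$, and $X_k\to X_\infty=X(A_*(\theta_\infty,T),(0,0,\theta_\infty))$ with error $O(1/k)$, uniformly in $T$ and the start.*
3. *$\xi_k=\hat\xi(\theta_\infty,T)/k+O(k^{-1-\gamma})$.*

Proof. The eigenvalues of $R(\hat\delta)$ have real parts less than $-1$. The Lyapunov equation gives an inner product and $\gamma\in(0,\frac12]$ such that

$$\langle R(\hat\delta)\nu,\nu\rangle\le-(1+3\gamma)|\nu|^2$$

throughout a neighborhood of $(\theta^0,X^0)$. We use this norm for $\nu$. Near $(\theta^0,T_*)$, the coefficient $\alpha$ is bounded below by a positive constant. On $\Omega_T$, equations (2.1) and (2.8) yield

$$\begin{aligned}
s^+&=s-\alpha s^2+O(s^{2+\gamma}),\\
|\eta^+|&\le\kappa s^{1+\gamma}+O(s^{1+2\gamma}),\\
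|\nu^+|&\le\big(1-(1+3\gamma)\alpha s+O(s^{1+\gamma})\big)|\nu|,\\
|\theta^+-\theta|&=O(s^{2+2\gamma}).
\end{aligned}$$

For small $\rho$, these imply

$$0<s^+<s,\quad |\eta^+|<(s^+)^{1+\gamma},\quad |\nu^+|<(s^+)^{1+2\gamma},\quad |\theta^+-\theta|\le s-s^+.$$

This proves invariance. Moreover,

$$1/s_{k+1}-1/s_k=\alpha(\theta_k,T)+O(s_k^\gamma),$$

which, with the preceding inequalities, proves 1 and 2. Summing this relation once more gives $1/s_k=\alpha(\theta_\infty,T)k+O(k^{1-\gamma})$. Substitution in (2.8) proves 3. □

COROLLARY 2.5. *Let $(A,p)\in\Omega_{T_*}$ with $p$ split. Then Theorem 2.4 describes ALS for all $T$ near $T_*$ and all starting factors near the CP factors of $(A,p)$.*

Proof. Nearby factors correspond to $(A',p)$ with $A'$ near $A$. Write $A'=A''g(\xi,p)$, where $A''\in A^0+\mathcal N$ and $\xi$ is small. By (2.2), this start is equivalent to $(A'',e^\delta p)$, which still satisfies the strict inequalities defining $\Omega_T$. □

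## 3. Realization of the coupling

If the blocks $\mathcal D$ and $\mathcal B$ occupy orthogonal subspaces, then $\hat\delta_V=0$. We obtain the hypothesis of Theorem 2.4 by letting them overlap slightly and making the second block small.

Fix a nontrivial first order change $\varphi$ of the product of $\mathcal B$. At $(A^0,p^0)$, put

$$Z_s=\partial_sX,\qquad Z_\varphi=\partial_\varphi X.$$

A superscript $\perp$ denotes the component orthogonal to the range of $D_AX$.

LEMMA 3.1. *The matrices $A^0$ can be chosen so that:*

a. *The eigenvalues of $\hat\delta_V$ have a common real part greater than $1$. They are nonreal if $W=0$ and $\dim V=2$.*

b. *$\langle Z_s^\perp,Z_\varphi^\perp\rangle\ne0$. This number is negative if $W=0$.*

Proof. In mode $j$, give the columns belonging to $\mathcal D$ and $\mathcal B$ the Gram matrix

$$\begin{bmatrix}I&\epsilon P_j^\top\\ \epsilon P_j&I\end{bmatrix},$$

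where $P_j$ is to be chosen and $\epsilon>0$ is small. Take the other columns orthonormal and orthogonal to these. Finally, multiply the $\mathcal B$-columns of $A_d^0$ by $\epsilon^d$. Write $P=(P_1,\dots,P_d)$.

*The limiting equations.* Let $b_{\mathcal D}$ and $b_{\mathcal B}$ be the forms (2.6) of the separate blocks in their orthonormal coordinates. In either block, define

$$\zeta^\circ=(\mu1,\dots,\mu1,\deg),$$

where $\mu$ is chosen so that each $y_j(\zeta^\circ)$ is orthogonal to the multiplication tensor of that block. By symmetry, one value of $\mu$ works for all $j<d$, and hence also for $j=d$.

For $\mathcal D$ we have $\mu=1/d$, because its tensor has $d$ entries equal to one. Its driving direction is $\zeta^\circ/2$. Indeed, if $\lambda(\zeta)=0$, then $y_i(\zeta)$ is a multiple of the multiplication tensor plus a tensor that raises degree. Both are orthogonal to every $y_j(\zeta^\circ)$. Set $S_i=\sum_{j\le i}y_j(\zeta^\circ/2)$ in this block. Then

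$$S_i(z,1,\dots,1)=C_iz,\qquad C_i=\tfrac12\operatorname{diag}\Big(\frac id,\ \frac id-1\Big),\qquad i<d. \tag{3.1}$$

In the full form $b$, the $\mathcal B$-block and both coupling blocks carry the factor $\epsilon^{2d}$. Divide the $\mathcal B$-equations of (2.7) by this factor and let $\epsilon\to0$. The limiting system is block triangular and nonsingular. Therefore the $\mathcal B$-component of $\hat\xi$ converges to the solution $\xi$ of

$$b_{\mathcal B}(\zeta,\xi)=-\sum_{i<d}\langle y_i(\zeta),P\cdot S_i\rangle\qquad\text{for all }\zeta\text{ in the block }\mathcal B. \tag{3.2}$$

*Proof of a.* Choose linear maps $\pi:V\to\mathcal D$ and $Q:\mathcal D\to V$. Take $P_d=Q$. For $j<d$, let $P_j^\top:\mathcal B\to\mathcal D$ send $1$ to $1$ and vanish on $V\oplus W$, except that $P_1^\top|_V=\pi$.

Let $\delta$ be the derivation component of $\xi$, and put $\omega=\operatorname{tr}\delta_V/\dim V$. The difference $\xi-\omega\zeta^\circ$ consists of scalar multipliers, terms that raise degree, and a traceless derivation when $W=0$. Each produces tensors orthogonal to all $y_i(\zeta^\circ)$. Testing (3.2) with $\zeta^\circ$ thus gives

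$$\omega\,b_{\mathcal B}(\zeta^\circ,\zeta^\circ)=-\operatorname{tr}(Q\Lambda\pi),\qquad \Lambda=\mu\sum_{i<d}C_i-C_1, \tag{3.3}$$

where $\mu$ now belongs to $\mathcal B$. By (3.1),

$$\operatorname{tr}\Lambda=\tfrac12-\tfrac1d\ne0.$$

The right side of (3.3) is therefore nonzero for a dense set of pairs $(Q,\pi)$. Multiplying $Q$ by a suitable real number makes $\omega>1$.

This suffices unless $W=0$ and $\dim V=2$. In that case, test (3.2) with a traceless derivation $\delta'$. By (2.3) and (3.1),

$$(d-1)\langle\delta',\delta_V\rangle=\langle\delta',QC_1\pi\rangle.$$

Since $C_1$ is invertible, $QC_1\pi$ has nonreal eigenvalues for a nonempty open set of pairs. For these pairs the same is true of $\delta_V$. Choose such a pair with $\omega\ne0$ before rescaling $Q$.

Property a now holds for this $P$, and for every nearby $P$, when $\epsilon$ is small.

*Proof of b.* Scaling the $\mathcal B$-columns does not change the range of $D_AX$, and multiplies $Z_\varphi$ by a positive number. We may therefore omit that scaling here.

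Let $E_s$ and $E_\varphi$ be the components of $\partial_sM$ and $\partial_\varphi M$ normal to the orbits of the separate blocks. Both are nonzero by Lemma 2.2. For $E_s$, note that (2.4) at $(t,t)$ would require $1=2t\psi(t)$, which is impossible.

The embedded tensor $A^0\cdot E_s$ is orthogonal to all variations of the $\mathcal D$-columns. Its inner products with variations of the $\mathcal B$-columns are $O(\epsilon^{d-1})$, since $d-1$ modes are left unchanged. The rank of $D_AX$ is constant near $\epsilon=0$, so the tangential component of $A^0\cdot E_s$ is $O(\epsilon^{d-1})$. The same holds for $A^0\cdot E_\varphi$. Hence

$$\langle Z_s^\perp,Z_\varphi^\perp\rangle=\epsilon^d\langle P\cdot E_s,E_\varphi\rangle+O(\epsilon^{2d-2}).$$

Here $2d-2>d$. The leading coefficient is a nonzero multilinear form in $P_1,\dots,P_d$, so an arbitrarily small change of $P$ makes it nonzero.

If $W=0$, then at the particular $P$ chosen above, $P\cdot E_s$ has the form $\psi(z_1)z_2\cdots z_{d-1}$ for a linear map $\psi:\mathcal B\to V$. It is tangent to the orbit, so the coefficient vanishes there. A nonzero multilinear form is harmonic and takes both signs near each of its zeros. We can thus make the coefficient negative while retaining a. □

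## 4. Applications to CP approximation

We now give three choices of $\mathcal B$. For each we verify (H), exhibit a nontrivial $\varphi$, and find split parameters

$$p(\tau)=p^0+\tau\varphi+O(\tau^2),\qquad \tau>0\text{ small}. \tag{4.1}$$

In every case $s=\tau^2$, which splits $\mathcal D$. Observe that transport by $e^{a\deg}$ on $\mathcal B$, with $a$ large, makes $\nu$ arbitrarily small. It preserves both $\theta$ and the property of being split.

### 4.1. Three algebras

**A double point ($r\ge4$).** Let $V=\mathbb Rv$, $W=0$, and $\varphi(v,v)=1$. The right side of (2.4) at $(v,v)$ lies in $V$, so $\varphi$ is nontrivial. The product $v^2=\tau$ gives (4.1).

**A planar triple point ($r\ge5$).** Let $W=0$, and let $V\subset\mathbb R^3$ consist of the vectors with sum zero. Decompose the entrywise product as

$$vv'=\varphi(v,v')+q(v,v')1,\qquad \varphi(v,v')\in V.$$

For $\tau\ne0$, the product $\tau\varphi+\tau^2q$ is isomorphic to the entrywise one. This gives (4.1). The right side of (2.4) at $(v,v)$ is a multiple of $v$. But $v=(1,-1,0)$ has $\varphi(v,v)=\frac13(1,1,-2)$, so $\varphi$ is nontrivial.

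**A family of sevenfold points ($r\ge9$).** Commutative algebras of dimension seven are known to occur in continuous families [13]. We use the following explicit one. Let

$$V=\operatorname{span}\{x,y,z\},\qquad W=\operatorname{span}\{yz,zx,xy\},$$

and view $\theta$ as a linear map from quadratic forms to $W$. Let $\vartheta_c$ be the identity on $W$, with

$$\vartheta_c(x^2)=c\,yz,\qquad\vartheta_c(y^2)=c\,zx,\qquad\vartheta_c(z^2)=c\,xy.$$

Take $\theta^0=\vartheta_c$ for a small $c\in(0,1)$, and $\varphi=\partial_c\vartheta_c$.

Suppose that $\sigma\varphi$ has the form (2.4), and let $D$ be the $V\to V$ component of $\psi$. Write $D_{ab}$ for the coefficient of $a$ in $Db$. Evaluating the $W$-component of (2.4) on $x^2-c\,yz\in\ker\theta^0$ gives

$$c(2D_{xx}-D_{yy}-D_{zz})=\sigma,\qquad 2D_{yx}=cD_{xz}+c^2D_{zy}.$$

The same equations hold after any permutation of $x,y,z$. Summing the equations of the first kind gives $\sigma=0$, and then shows that the diagonal entries agree. Since $c+c^2<2$, those of the second kind force all off-diagonal entries to vanish.

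Thus $\varphi$ is nontrivial, and every derivation has a scalar $V\to V$ component. Derivations preserve the nilradical $V\oplus W$ and are determined by their values on $V$. This proves (H).

It remains to find split products. For $\theta$ near $\vartheta_0$, put $\tilde\theta=(\theta|_W)^{-1}\theta$. By the implicit function theorem, the equations

$$x^2-\tilde\theta(x^2)=y^2-\tilde\theta(y^2)=z^2-\tilde\theta(z^2)=1$$

have eight real solutions near $(\pm1,\pm1,\pm1)$. Discard one. The functions $1,x,y,z,yz,zx,xy$ are independent on the other seven. Indeed, this holds for seven vertices of the cube, because a nonzero multiaffine polynomial vanishing on them must contain $xyz$.

Identify $\mathcal B$ with the functions on these seven points, using $(\theta|_W)^{-1}$ on $W$. The pointwise product is split, has $V\times V\to W$ component $\theta$, and depends continuously on $\theta$. Taking $\theta=\theta^0+\tau\varphi$ and scaling $\nu$ to $O(\tau^2)$ gives (4.1). The same construction works with $-\varphi$ in place of $\varphi$.

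### 4.2. Nonstationary limits

We prove part 1 of Theorem 1.1 for each of the three algebras. Choose $A^0$ by Lemma 3.1. Replacing $\varphi$ by $-\varphi$ in the third case if necessary, we have

$$\langle Z_s^\perp,Z_\varphi^\perp\rangle<0.$$

For small $\tau>0$, define

$$T_*=X(A^0,p(\tau))=X^0+\tau Z_\varphi+O(\tau^2).$$

Since $p(\tau)$ is split, $T_*$ has $r$ CP terms with factor matrices of full column rank.

Linearizing the equation for $A_*$ shows that

$$X(A_*(\theta^0,T_*),p^0)-T_*=-\tau Z_\varphi^\perp+O(\tau^2).$$

At this critical point, therefore,

$$\ell=-\tau\langle Z_s^\perp,Z_\varphi^\perp\rangle+O(\tau^2)>0,\qquad
\partial_\varphi f=-\tau\|Z_\varphi^\perp\|^2+O(\tau^2)<0. \tag{4.2}$$

Fix such a $\tau$ and apply Theorem 2.4. Take $\rho$ and the neighborhood $\mathcal T$ of $T_*$ so small that both signs in (4.2) persist for $|\theta-\theta^0|\le\rho$ and $T\in\mathcal T$.

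The region $\Omega_{T_*}$ contains points with split parameter. To obtain one, take $\theta=\theta^0$, a small $s>0$, a split product on $\mathcal B$ with $|\nu|<s^{1+2\gamma}$, and $\eta=0$. Corollary 2.5 supplies the open set $\mathcal O$, after shrinking $\mathcal T$. All matrices $A_j$ keep full column rank, so every subproblem has a unique solution. The idempotents $\frac12(1\pm t/\sqrt{s_k})$ give two rank-1 terms whose norms have order $\sqrt k$.

Let $A_\infty=A_*(\theta_\infty,T)$. For the first two algebras, consider the arc

$$u\mapsto X(A_\infty,p(u)),\qquad u\ge0.$$

For the third, consider

$$u\mapsto X(A_\infty,(0,0,\theta_\infty+u\varphi)),\qquad u\ge0.$$

For small $u$, each arc lies in $\mathcal V_r$, because its parameters are limits of split ones. It starts at $X_\infty$, and the derivative of $f$ along it is $\partial_\varphi f<0$. Thus $X_\infty$ is not stationary. □

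### 4.3. Rotating factors

For part 2, use the planar triple point. By Lemma 3.1 and continuity, $\hat\delta_V(\theta_\infty,T)$ has eigenvalues $\omega_1\pm\mathrm i\omega_2$, with $\omega_1>1$ and $\omega_2\ne0$. Identify $V$ with $\mathbb C$ so that this operator is multiplication by $\omega=\omega_1+\mathrm i\omega_2$.

Follow one of the three primitive idempotents of $\mathcal B$ under (2.5). It has the form $a1+v_k$, where $a$ is constant, $v_0\ne0$, and $v_{k+1}=e^{\delta_k}v_k$. By Theorem 2.4,

$$v_{k+1}=\Big(1+\frac\omega k+O(k^{-1-\gamma})\Big)v_k.$$

The errors are summable and no $v_k$ vanishes. Hence

$$v_k=k^{\omega_1}e^{\mathrm i\omega_2\log k}(v_*+o(1))$$

for some $v_*\ne0$.

The corresponding column of $U_k^{(d)}$ is a positive multiple of $(A_k)_d(a1+v_k)$. Its normalization therefore differs by $o(1)$ from the normalization of

$$(A_\infty)_d\big(e^{\mathrm i\omega_2\log k}v_*\big).$$

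The angle $\omega_2\log k$ is unbounded and has vanishing increments. Since $(A_\infty)_d$ is injective, the normalized column accumulates at every point of the unit circle in the plane $(A_\infty)_dV$. □

### 4.4. A continuum of limiting errors

For part 3, use the sevenfold points. By (4.2) and the criticality of $A_*$, the function

$$F(u)=f\big(A_*(\theta^0+u\varphi,T_*),(0,0,\theta^0+u\varphi)\big),$$

formed with $T=T_*$, is strictly decreasing on a short interval $[0,u_1]$.

Choose a continuous path of split starts in $\Omega_{T_*}$, with $\theta=\theta^0+u\varphi$, $\eta=0$, and a common value $s>0$. By Theorem 2.4, the limiting objective from the start indexed by $u$ is $F(u)+O(s)$. For sufficiently small $s$, the two ends of the path therefore have different limiting errors.

Corollary 2.5 and compactness give a connected open neighborhood $\mathcal O$ of the corresponding path of CP factors that works for all $T$ near $T_*$. Each $X_k$ depends continuously on the data and the start, and the convergence is uniform. Thus $X_\infty$ is continuous in both. After shrinking $\mathcal T$, the two endpoint errors remain different for every $T\in\mathcal T$. The intermediate value theorem completes the proof of Theorem 1.1. □

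## 5. Conclusion

Generic data and random initialization do not make ALS a method that finds stationary CP approximations. For order at least three, rank $r\ge4$, and dimensions at least $r$, it has nonstationary limits on open sets that contain exactly decomposable tensors. From rank five on, its normalized factors can rotate forever. From rank nine on, its limiting error can vary continuously with the start.

The construction uses diverging terms and two groups of very different sizes, and it gives no estimate of the probability of failure. It does not settle generic convergence when the rank-1 terms remain bounded. Also, the tensors $X_k$ converge in all these examples. Whether they converge for almost all data at every rank, as they do in the cases of Lemma 2.1, is left open.
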